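\documentclass[11pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,url}
\biboptions{numbers,square,sort}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Approximate coalitional stability for inter-area reserve exchange with private information and substitutable links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Areas that exchange reserves have private valuations and may leave to form a smaller market. Suppose that each link concerns at most $k$ areas, each area has at most $\Delta$ neighbors, valuations are fractionally subadditive across links, constraints are local and downward closed, and types are independent with known finite distributions. For fixed $k$, we prove that a Bayesian incentive compatible, interim individually rational, and strongly budget balanced mechanism gives every coalition, in expectation, an $\Omega(1/\log^{k-1}\Delta)$ share of its first-best surplus. This includes coalitions that areas join after learning their valuations. The order is optimal, even against coalitions that must respect the same incentive constraints. For tie-lines ($k=2$), private information thus raises the best possible stability factor from at most $2$ to $\Theta(\log\Delta)$.
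\end{abstract}

\end{frontmatter}

\section{Introduction}

Exchanging reserves across borders requires transmission capacity that could otherwise be used for day-ahead energy. The areas concerned by a link have to agree on how much of it is set aside, and each of them evaluates this decision with its own data. Moreover, a group of areas that gains too little from a common market can arrange an exchange without the others.

Karaca, Delikaraoglou, and Kamgarpour~\cite{karaca} modeled this problem as a network of continuous public choices. They sought individual rationality, budget balance, incentive compatibility, and coalitional stability. Their least core selecting payments achieve the first two properties and approximate the other two, with an error that is estimated by sampling. As in core-selecting auctions~\cite{day}, stability is measured with the submitted bids. Since bids need not be truthful, this does not tell us whether a coalition would really prefer to leave. Indeed, equilibria of core-selecting auctions can lie outside the core of the true valuations~\cite{goeree}.

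We therefore ask how much stability can be guaranteed for the true valuations when the other three properties hold exactly. We work in the standard Bayesian setting, with interim incentive and participation constraints. Even two areas cannot always realize their first-best surplus~\cite{ms}. The goal is then to secure the largest possible share of this surplus for all coalitions at once.

Two lines of work are relevant. The first studies the total surplus. A constant share of the first best is attainable in bilateral trade~\cite{deng}, and the optimal share is one half~\cite{liu}, also in matching markets~\cite{bei}. Closest to our work, Bergemann et al.~\cite{bergemann} proved the share of one half for two-sided markets with additive multidimensional valuations. For fractionally subadditive buyers and one additive seller, a constant share is known under independence across items~\cite{rtz}. These results do not protect coalitions. The second line studies the core under private information~\cite{wilson,myerson}. The incentive compatible core can be empty even with quasilinear utilities~\cite{fmv}, and approximate cores have been obtained for large economies~\cite{ksw}. Multiplicative approximations on general graphs are known under complete information, for instance, for matching games~\cite{vazirani}.

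This paper settles the order of the attainable share when links are substitutable (fractionally subadditive), constraints are local and downward closed, and types are independent and finite. Let each link concern at most $k$ areas, with $k$ fixed, and let each area have at most $\Delta$ neighbors. We show that a Bayesian version of least core selection gives every coalition an $\Omega(1/\log^{k-1}\Delta)$ share of its expected first-best surplus, even if membership depends on private information. The bound does not depend on the number of areas or on the distributions. Valuations can be nonmonotone, nonconcave, and arbitrarily correlated across the links of an area. We then prove two matching impossibility results. The first concerns the total surplus, and shows that the constant of~\cite{bergemann} does not survive beyond additive valuations. The second concerns coalitions that have to elicit the information of their own members, and shows that no constant factor relaxation makes the corresponding core always nonempty. Our mechanism uses the type distributions and solves a linear program of exponential size. We make no claim of computational efficiency.

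\section{Market-based approach under private information}

\subsection{Market framework}

Let $A$ be a finite set of at least two areas, and let $E$ be a finite family of links. Each link $e$ is a set of at least $2$ and at most $k$ areas, whose approval it needs. The tie-lines of~\cite{karaca} correspond to $k=2$, whereas a larger $k$ allows for corridors through transit areas. Let $E_a$ be the set of links containing~$a$. Two areas are neighbors if they share a link, and each area has at most $\Delta$ neighbors, where $\Delta\ge2$.

An allocation is a vector $\chi\in[0,1]^E$, and the default is $\chi=0$. For $F\subseteq E$, the restriction $\chi|_F$ resets all links outside $F$ to zero. Each area has a publicly known set $\X_a\subseteq[0,1]^{E_a}$, which contains $0$ and is downward closed in the sense of being closed under restrictions. An allocation is feasible if $\chi_{E_a}\in\X_a$ for all $a$. Unlike~\cite{karaca}, we do not allow further network-wide constraints.

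Area $a$ privately observes a type $\theta_a$ from a finite set $\Theta_a$. Types are independent, with known probabilities $f_a(\theta_a)>0$. A type determines a valuation $v_a(\theta_a,\cdot):\X_a\to\R$ with $v_a(\theta_a,0)=0$. We write $v_a(\theta_a,\chi)$ for $v_a(\theta_a,\chi_{E_a})$, and $W(\theta,\chi)=\sum_{a}v_a(\theta_a,\chi)$ for the surplus. The following property is assumed throughout.

\begin{definition}[Substitutable links]\label{def:xos}
For every $a$, $\theta_a$, and $\chi\in\X_a$, there are real weights $\{w_{a,e}\}_{e\in E_a}$ such that $v_a(\theta_a,\chi|_F)\ge\sum_{e\in F}w_{a,e}$ for all $F\subseteq E_a$, with equality for $F=E_a$.
\end{definition}

This is fractional subadditivity~\cite{feige} without sign restrictions. It holds whenever the functions $F\mapsto v_a(\theta_a,\chi|_F)$ are submodular, by taking marginal values along any ordering. It therefore covers sums of arbitrary functions of single links and concave functions of total reserved capacity, as well as the valuations in the case study of~\cite{karaca}.

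The first-best surplus of a set of areas $S$ is
\begin{equation}\label{eq:V}
V(S,\theta)=\max_{\chi\ \text{feasible}}\ W(\theta,\chi)\ \ \mathrm{s.t.}\ \ \chi_e=0,\ \forall e\not\subseteq S.
\end{equation}
We assume that the maximum is attained, and we fix an optimizer $\chi^S(\theta)$. Summing its weights from Definition~\ref{def:xos} over $a\in e$ gives numbers $w^S_e(\theta)$ with
\begin{equation}\label{eq:w}
W(\theta,\chi^S(\theta)|_F)\ge\sum_{e\in F}w^S_e(\theta),\ \forall F\subseteq E,\qquad \sum_{e\in E}w^S_e(\theta)=V(S,\theta).
\end{equation}
Optimality and the choice $F=E\setminus\{e\}$ yield $w^S_e(\theta)\ge0$. The choice $F=\{e\}$ then yields $w^S_e(\theta)=0$ for $e\not\subseteq S$.

A mechanism maps the reported types $\theta$ to a finite lottery $x(\theta)$ over feasible allocations and to payments $p_a(\theta)$. Valuations extend to lotteries by expectation. The interim utility of type $t$ under truthful reporting is $U_a(t)=\EE[v_a(t,x(t,\theta_{-a}))-p_a(t,\theta_{-a})]$.

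\begin{definition}[Admissibility]
A mechanism is admissible if it is Bayesian incentive compatible (no type gains in expectation by misreporting when the other areas are truthful), interim individually rational ($U_a(t)\ge0$ for all $a,t$), and strongly budget balanced ($\sum_ap_a(\theta)=0$ for all $\theta$).
\end{definition}

Areas may decide on leaving after they have seen their types. We thus define a \textit{coalition} as a tuple $T=\{T_a\}_{a\in A}$, where $T_a\subseteq\Theta_a$ is the set of types with which $a$ joins. Its members are $S_T(\theta)=\{a\,|\,\theta_a\in T_a\}$. Its value and its utility are
\[
\bar V(T)=\EE\,V(S_T(\theta),\theta),\qquad U(T)=\sum_{a\in A}\sum_{t\in T_a}f_a(t)U_a(t).
\]
A fixed set $S$ corresponds to $T_a=\Theta_a$ for $a\in S$ and $T_a=\emptyset$ otherwise.

\begin{definition}[$\alpha$-Coalitional stability]
A mechanism is $\alpha$-coalitionally stable if $U(T)\ge\bar V(T)/\alpha$ for all coalitions $T$.
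\end{definition}

Under this property, no unsubsidized side market can promise each type that joins it more than $\alpha$ times its present utility, even if it observes the valuations of its members. The case $S=A$ says that the mechanism realizes a $1/\alpha$ share of the expected first-best surplus.

Two elementary facts complete the framework. The first is standard~\cite{agv,borgers}. The second follows from the rounding method of~\cite{kt}, and serves as our point of comparison.

\begin{proposition}\label{prop:pay}
The pair $(x,U)$ of an admissible mechanism satisfies $U\ge0$ and
\begin{align}
&U_a(t)\ge U_a(s)+\EE\big[v_a(t,x(s,\theta_{-a}))-v_a(s,x(s,\theta_{-a}))\big],\quad\forall a,\ \forall s\ne t,\label{eq:ic}\\
&\textstyle\sum_{a}\EE\,U_a(\theta_a)\le\EE\,W(\theta,x(\theta)),\label{eq:bb}
\end{align}
with equality in~\eqref{eq:bb}. Conversely, if $U\ge0$, \eqref{eq:ic}, and~\eqref{eq:bb} hold, then there are payments that make $x$ admissible with interim utilities at least $U$.
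\end{proposition}

\begin{proposition}\label{prop:complete}
If every area has a single type, there is an admissible $k$-coalitionally stable mechanism.
\end{proposition}

The proofs are given in \ref{app:pay} and \ref{app:complete}.

\subsection{Our proposal: Bayesian least core selection}

Let $\mathcal X$ be the finite set of feasible allocations in which every coordinate is zero or a coordinate of some $\chi^S(\theta)$. With $x(\theta)$ ranging over lotteries on $\mathcal X$, consider the linear program
\begin{equation}\label{eq:lp}
\eta^*=\max_{\eta,\,x,\,U\ge0}\ \eta\quad\mathrm{s.t.}\quad\eqref{eq:ic},\ \eqref{eq:bb},\ \ U(T)\ge\eta\,\bar V(T),\ \forall T.
\end{equation}
We assume that $\bar V(T)>0$ for some $T$, since otherwise the default allocation is exactly stable. The program is then feasible and bounded. An optimal solution, together with the payments of Proposition~\ref{prop:pay}, defines the \textit{Bayesian least core selecting} (BLC) mechanism.

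\begin{theorem}\label{thm:main}
In every market of Section~2.1 (independent finite types, substitutable links, local downward closed constraints), the BLC mechanism is admissible and $\alpha$-coalitionally stable with
\[
\alpha=6k\,5^k\,\ln^{k-1}(\Delta^2+1).
\]
\end{theorem}

The proof requires two lemmas. The first dualizes~\eqref{eq:lp} into virtual valuations, in the manner of~\cite{myerson,cdw}. We view $f_a$ as a row vector, and we let matrices act on the type argument of a valuation. A generator is a matrix with nonnegative off-diagonal entries and zero row sums.

\begin{lemma}\label{lem:dual}
There are weights $y_T\ge0$ with $Y=\sum_Ty_T\bar V(T)>0$ and generators $L_a$ on $\Theta_a$ with the following properties. Let $\gamma_a(t)=\sum_{T:\,t\in T_a}y_T$ and $\varphi_a=(I-L_a)v_a$. Then
\begin{equation}\label{eq:flow}
f_aL_a\le f_a-f_a\gamma_a,
\end{equation}
where $f_a\gamma_a$ is the entrywise product, and $\eta^*=M/Y$, where $M=\EE\max_{\chi\in\mathcal X}\sum_a\varphi_a(\theta_a,\chi)$.
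\end{lemma}

The proof is given in \ref{app:dual}. Summing the entries of~\eqref{eq:flow} shows that $\EE\,\gamma_a(\theta_a)\le1$.

Bergemann et al.~\cite{bergemann} observed that true valuations are averages of virtual ones along the Markov chain generated by $L_a$, and that the density of this chain can be bounded. We use both ideas, but we split the average into two parts. Set $K=\Delta^2+1\ge5$ and $\Lambda=\ln K>1$, and define
\[
Q_a^-=\int_0^\Lambda e^{-\tau}e^{\tau L_a}\,d\tau,\qquad Q_a^+=\int_\Lambda^\infty e^{-\tau}e^{\tau L_a}\,d\tau.
\]
The matrices $e^{\tau L_a}$ are stochastic, and hence so are $\frac K{K-1}Q_a^-$ and $KQ_a^+$. We call $v_a^-=\frac K{K-1}Q_a^-\varphi_a$ the \textit{early} valuation and $v_a^+=KQ_a^+\varphi_a$ the \textit{late} valuation. Since $Q_a^-+Q_a^+=(I-L_a)^{-1}$, the difference $\delta_a=v_a-v_a^-$ satisfies
\begin{equation}\label{eq:split}
v_a^-=v_a-\delta_a,\qquad v_a^+=v_a+(K-1)\delta_a.
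\end{equation}
All these functions vanish at the default allocation. Finally, let
\[
\sigma_a(t)=\tfrac25f_a(t)\big(\gamma_a(t)+1/\Lambda\big),\qquad\rho_a(t)=\tfrac1{2K}f_a(t)\gamma_a(t).
\]

\begin{lemma}\label{lem:aux}
We have $\sum_t[\sigma_a(t)+\rho_a(t)]\le1$. Suppose that each area $a$ is, independently, early with type $t$ with probability at most $\sigma_a(t)$, late with type $t$ with probability at most $\rho_a(t)$, and absent otherwise. Let $\chi\in\mathcal X$ be any random allocation that is zero on the links of absent areas. Then the expected sum of $v_a^-(t,\chi)$ over early areas and $v_a^+(t,\chi)$ over late areas is at most $M$.
\end{lemma}

\begin{proof}
We drop the index $a$. By~\eqref{eq:flow}, $\frac d{d\tau}(e^{-\tau}fe^{\tau L})\le-e^{-\tau}(f\gamma)e^{\tau L}\le0$. Integration gives $e^{-\tau}fe^{\tau L}\le f$ and $(f\gamma)(Q^-+Q^+)\le f$. The former implies $fQ^-\le\Lambda f$. Since $\frac K{K-1}\le\frac54$,
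\begin{equation}\label{eq:dom}
\tfrac K{K-1}\,\sigma Q^-+K\rho\,Q^+\le\tfrac12(f\gamma)(Q^-+Q^+)+\tfrac1{2\Lambda}fQ^-\le f.
\end{equation}
Summing the entries proves the first claim. Now draw a new type $\theta'_a$ for each area, using fresh randomness. For an early or late area with type $t$, use row $t$ of $\frac K{K-1}Q^-$ or $KQ^+$, respectively. By~\eqref{eq:dom}, the distribution for an absent area can be chosen so that $\theta'_a$ has law $f_a$ overall. The new types are independent, and thus $\EE\sum_a\varphi_a(\theta'_a,\chi)\le M$. Averaging over the fresh randomness turns the left side into the stated sum, because absent areas contribute zero.
\end{proof}

The point of the split is that early valuations are available at rate $1/\Lambda$, however small $\gamma_a$ is. They carry the error $\delta_a$, which need not be small or subadditive. However, late valuations magnify this error with the opposite sign, and late areas are so rare that they can be served in isolation.

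\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:pay} and Lemma~\ref{lem:dual}, it suffices to show that $Y\le\alpha M$.

\textit{(i) A random allocation serving all coalitions.} Each area independently draws a state $\omega_a$, which is $t\in\Theta_a$ with probability $\sigma_a(t)$ and empty otherwise. Independently, let $\Pi$ be a Poisson process of \textit{sessions} $(T,\tau)$, $\tau\in[0,\Lambda]$, in which coalition $T$ has rate $y_T$. Define
\[
\pi_a(t)=\min\{1,\ \gamma_a(t)+1/\Lambda\}\ge1/\Lambda.
\]
Type $t$ of area $a$ is \textit{invited} to $(T,\tau)$ if $t\in T_a$ and $\tau\le1/(2k\pi_a(t))$. Its expected number of invitations is $\gamma_a(t)/(2k\pi_a(t))$. It is \textit{overloaded} if it has more than $1+\gamma_a(t)/\pi_a(t)$ invitations.

If $\omega_a=t$ and this type is not overloaded, area $a$ uses its own randomness to join at most one of the sessions to which it is invited, each with probability $\pi_a(t)/(2\gamma_a(t)+2/\Lambda)$. These probabilities sum to at most $(\pi_a(t)+\gamma_a(t))/(2\gamma_a(t)+2/\Lambda)\le1$. In all other cases, it joins no session. Hence, given $\Pi$, the areas behave independently, and $a$ joins session $j$ with type $t$ with probability $f_a(t)\xi_{a,j}(t)$. Here, $\xi_{a,j}(t)=\pi_a(t)/5$ if $t$ is invited to $j$ and not overloaded, and $\xi_{a,j}(t)=0$ otherwise.

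For each session $j$, form a profile $\theta^j$. If $a$ joins $j$, set $\theta^j_a=\omega_a$. Otherwise, draw $\theta^j_a$ independently with probabilities proportional to $f_a(t)(1-\xi_{a,j}(t))$. Given $\Pi$, the profile $\theta^j$ has the law of $\theta$. Given $\Pi$ and $\theta^j$, the areas join $j$ independently with probabilities $\xi_{a,j}(\theta^j_a)$.

Abbreviate $\chi^{S_T(\theta)}(\theta)$ by $\chi^T(\theta)$, and its weights by $w_e^T(\theta)$. Set $\hat\chi_e=\chi^T_e(\theta^j)$ if all areas of $e$ join the same session $j=(T,\tau)$, and $\hat\chi_e=0$ otherwise. Each area sees a restriction of a single optimizer, so $\hat\chi\in\mathcal X$. We evaluate $W(\omega,\cdot)$ by omitting areas with empty states, whose links are all zero. Applying~\eqref{eq:w} to each session gives
\begin{equation}\label{eq:pos}
W(\omega,\hat\chi|_F)\ge0,\quad\forall F\subseteq E,
\end{equation}
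and, with $\theta$ independent of $\Pi$,
\[
\EE\,W(\omega,\hat\chi)\ge\EE\sum_{j=(T,\tau)\in\Pi}\ \sum_{e\in E}w_e^T(\theta)\prod_{a\in e}\xi_{a,j}(\theta_a).
\]
The Mecke formula~\cite[Theorem 4.1]{last} states that, for measurable $G\ge0$,
\[
\EE\sum_{j\in\Pi}G(j,\Pi)=\sum_Ty_T\int_0^\Lambda\EE\,G\big((T,\tau),\Pi\cup\{(T,\tau)\}\big)\,d\tau.
\]
Fix $T$, $\theta$, and $e$ with $y_Tw_e^T(\theta)>0$, so that $\theta_a\in T_a$ for all $a\in e$. If $\tau\le1/(2k\max_{a\in e}\pi_a(\theta_a))$, all these types are invited to the added session. Type $\theta_a$ is then overloaded only if it has more than $\gamma_a(\theta_a)/\pi_a(\theta_a)$ other invitations. By Markov's inequality, this has probability at most $1/(2k)$. Thus, none of them is overloaded with probability at least $1/2$. The coefficient of $y_Tw_e^T(\theta)$ is therefore at least
\[
\frac{\prod_{a\in e}(\pi_a(\theta_a)/5)}{4k\max_{a\in e}\pi_a(\theta_a)}\ge\frac1{4k\,5^k\Lambda^{k-1}}.
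\]
Summing over $e$ and $T$ and averaging over $\theta$, we obtain
\begin{equation}\label{eq:step1}
Y\le4k\,5^k\Lambda^{k-1}\,\EE\,W(\omega,\hat\chi).
\end{equation}
For later use, let $\kappa_a(t)$ be the probability of the event $J_a(t)$ that $\omega_a=t$ and $a$ joins some session. Counting invitations gives
\begin{equation}\label{eq:kappa}
\kappa_a(t)\le f_a(t)\,\frac{\pi_a(t)}5\,\frac{\gamma_a(t)}{2k\pi_a(t)}\le\frac{f_a(t)\gamma_a(t)}{20}.
\end{equation}

\textit{(ii) The market with early areas.} Define $D_a=\max_{F\subseteq E_a}\delta_a(\omega_a,\hat\chi|_F)$ if $a$ joins a session, and $D_a=0$ otherwise. The choice $F=\emptyset$ shows that $D_a\ge0$. Let $D=\sum_a\EE D_a$. Declare each area with a nonempty state early, with type $\omega_a$. Lemma~\ref{lem:aux} and~\eqref{eq:split} yield
\begin{equation}\label{eq:step2}
M\ge\EE\,W(\omega,\hat\chi)-D.
\end{equation}

\textit{(iii) The market with isolated late areas.} Draw $\omega$ as before. Independently of $\omega$ and of the other areas, declare each area $b$ late with type $t$ with probability $\rho_b(t)$. An area that is not late is early with type $\omega_b$, or absent if $\omega_b$ is empty. These states satisfy the hypothesis of Lemma~\ref{lem:aux}.

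Call a late area \textit{isolated} if no other late area is within distance two in the graph of neighbors. There are at most $\Delta^2$ areas to check, and each is late with probability at most $1/(2K)$. Hence, $b$ is isolated with type $t$ with probability at least $\rho_b(t)/2$, which is at least $5\kappa_b(t)/K$ by~\eqref{eq:kappa}. Using independent coins, \textit{activate} isolated areas so that $b$ is activated with type $t$ with probability exactly $5\kappa_b(t)/K$. Activation is independent of $\omega$.

For each area $b$ activated with type $t$, run a separate copy of the experiment in (i). Keep the states $\omega_{-b}$, replace $\omega_b$ by $t$, and draw all remaining randomness afresh, conditioned on $b$ joining a session. The event $J_b(t)$ depends only on $\omega_b$, $\Pi$, and the randomness of $b$, so it is independent of $\omega_{-b}$. Consequently, the copy has the law of the experiment in (i) conditioned on $J_b(t)$. Choose $F\subseteq E_b$ attaining $D_b$ in this copy, and implement $\hat\chi|_F$ on $E_b$. Links containing no activated area stay at zero.

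Distinct activated areas are not neighbors and have no common neighbor. Thus, the combined allocation lies in $\mathcal X$, and its value is the sum of the contributions of the activated areas. Every area $a\ne b$ on a nonzero link of $b$ has a nonempty state and is not late, so it is early with type $\omega_a$. By~\eqref{eq:split} and~\eqref{eq:pos}, the contribution of $b$ is at least
\[
(K-1)D_b-\sum_{a\text{ neighbor of }b}D_a,
\]
evaluated in the copy of $b$. Lemma~\ref{lem:aux} now gives
\begin{align*}
M&\ge\frac5K\sum_b\sum_t\kappa_b(t)\,\EE\Big[(K-1)D_b-\sum_{a\text{ neighbor of }b}D_a\ \Big|\ J_b(t)\Big]\\
&\ge\frac{5(K-1-\Delta)}K\,D=\frac{5(\Delta^2-\Delta)}{\Delta^2+1}\,D\ge2D.
\end{align*}
The second inequality holds because $D_b$ vanishes outside the disjoint events $J_b(t)$, all $D_a$ are nonnegative, and each area has at most $\Delta$ neighbors. The last one uses $\Delta\ge2$.

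Together with~\eqref{eq:step2}, this shows that $\EE\,W(\omega,\hat\chi)\le\frac32M$. Substituting into~\eqref{eq:step1} yields $Y\le\alpha M$.
\end{proof}

Our proof departs from~\cite{bergemann} in two respects. First, that work relies on additivity, under which dropping a trade leaves the virtual values of the other trades unchanged. Here, virtual valuations do not inherit Definition~\ref{def:xos}. We therefore drop links only when evaluating true valuations, and part (iii) pays for the difference. Second, coalition constraints produce weights $\gamma_a(t)$ that vary arbitrarily across areas and types. The sessions in part (i) serve all these scales at once. On the other hand, \cite{bergemann} allows network-wide downward closed constraints, which our proof does not.

One might hope that the logarithms come from the analysis, or from crediting coalitions with a first-best surplus that they could not realize themselves. The next result rules out both possibilities.

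\begin{theorem}\label{thm:lower}
For every $k\ge2$, there is $c_k>0$ such that the following holds for all sufficiently large $\Delta$, with $\alpha=c_k\ln^{k-1}\Delta$. Among the markets of Section~2.1,
\begin{enumerate}
\item[(i)] there is one in which every admissible mechanism realizes less than a $1/\alpha$ share of the expected first-best surplus;
\item[(ii)] there is one in which, for every admissible mechanism, some set of areas has an admissible mechanism on its own links that gives each member more than $\alpha$ times its previous expected utility.
\end{enumerate}
For $k=2$, both networks are simple bipartite graphs.
\end{theorem}

Either part shows that Theorem~\ref{thm:main} is optimal up to a factor depending only on $k$. The next section constructs the two markets.

\section{A worst-case study}

The constructions combine equal-revenue distributions, large groups sharing a public decision~\cite{mailath}, and the use of projective planes to obtain unstable games~\cite{bachrach}. Fix $k$, let $H$ be a large integer, and set $N=8^H$ and $\beta=1-1/H$. Asymptotic notation refers to $H\to\infty$.

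There are two kinds of areas. A \textit{hub} has one type and zero valuation. A \textit{tree area} has a type in $\{0,\dots,H\}$ with $\PP(\theta_a\ge i)=2^{-i}$. For a tree area, define
\[
\psi_a(i,\cdot)=v_a(i,\cdot)-\beta\big(v_a(i+1,\cdot)-v_a(i,\cdot)\big)\ \text{ for }i<H,\qquad\psi_a(H,\cdot)=v_a(H,\cdot).
\]
We have $\PP(\theta_a\ge i+1)=f_a(i)$ for $i<H$. Thus, \eqref{eq:ic} and $U_a(0)\ge0$ imply
\[
\EE\,U_a(\theta_a)\ge\sum_{i<H}f_a(i)\,\EE\big[v_a(i+1,x(i,\theta_{-a}))-v_a(i,x(i,\theta_{-a}))\big].
\]
Multiply these inequalities by $\beta$ and subtract them from the equality in~\eqref{eq:bb}. If $U_{\rm hub}$ and $U_{\rm tree}$ are the total expected utilities of the two kinds of areas, every admissible mechanism satisfies
\begin{equation}\label{eq:Psi}
U_{\rm hub}+U_{\rm tree}/H\le\Psi:=\EE\max_{\chi\ \text{feasible}}\ \sum_{a\text{ tree area}}\psi_a(\theta_a,\chi).
\end{equation}
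We call the sum on the right the virtual surplus.

A tree of height $1$ is a single area, called a leaf. In a tree of height $r>1$, the root has a \textit{crowd} of $N$ children for each color $j\in\{0,\dots,H\}$, and each child is the root of a tree of height $r-1$. Every area has a scale $s_a$, and a child of $a$ with color $j$ has scale $s_a2^j/(2N)$. Each path from the root to a leaf is a link. It has $H+1$ permitted nonzero levels, labeled by the colors, and it is \textit{used} if its level is nonzero.

A nonleaf area may use only links through children of a single color, which we call its \textit{choice}. The choice of a leaf is the label of the level of its link. An area of type $i$ that uses $n\ge1$ links with choice $j$ has the value
\begin{equation}\label{eq:g}
g_a(i,\chi)=\begin{cases}s_a2^i,&\text{if $a$ is a leaf},\\ s_a(2^i-2^j),&\text{if $a$ is not a leaf and }j\le i,\\ -\Gamma n,&\text{if $a$ is not a leaf and }j>i.\end{cases}
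\end{equation}
Spreading this value equally over the used links verifies Definition~\ref{def:xos}. In the last case, we call the area \textit{penalized}. In both markets below, a penalized area has $\psi_a\le v_a$, and any other area has
\begin{equation}\label{eq:crude}
\psi_a(\theta_a,\chi)\le2s_a2^{\theta_a},
\end{equation}
since its value is at most $s_a2^{\theta_a}$ and the value of its next type is nonnegative. We take $\Gamma$ so large that no maximizer in~\eqref{eq:Psi} has a penalized area, and we disregard such allocations when bounding~$\Psi$.

The \textit{canonical allocation} for a profile uses exactly the paths on which each nonleaf area is followed by a child whose color is that area's type. The level of a used path is labeled by the type of its leaf. Nonleaf areas then have value zero. Since $\EE\,2^{\theta_a}=H/2+1$, induction shows that a tree of height $r$ and root scale $1$ has expected canonical surplus
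\begin{equation}\label{eq:B}
B_r=2^{1-r}(H/2+1)^r\ge(H/4)^r.
\end{equation}

Let $z(i)=2^i/H$ for $i<H$ and $z(H)=2^H$, so that $\EE\,z(\theta_a)=3/2$. A profile is \textit{typical} if, in every crowd, the average of $z(\theta_a)$ is at most $2$ and the average of $2^{\theta_a}$ is at most $H$. By Hoeffding's inequality, each of these conditions fails with probability at most $\exp(-2^{H-1})$ for $H\ge3$. Both markets have $2^{O(H)}$ areas and scales at most $1$. By~\eqref{eq:crude}, the other profiles contribute $o(1)$ to $\Psi$.

\begin{lemma}\label{lem:tree}
Under the valuations~\eqref{eq:g}, at a typical profile and a feasible allocation without penalized areas, the subtree rooted at $a$ has virtual surplus at most $s_az(\theta_a)$.
\end{lemma}

\begin{proof}
We use induction on the height. If $a$ uses no link, neither do its descendants, and the virtual surplus is zero. A leaf that uses its link has $\psi_a=s_az(\theta_a)$. A nonleaf area with choice $j\le\theta_a$ has $\psi_a=s_a(z(\theta_a)-2^j)$. Only its children of color $j$ use links. By induction and typicality, their subtrees contribute at most $2N\cdot s_a2^j/(2N)=s_a2^j$.
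\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{(i)} Take one tree of height $k$ and root scale $1$, with $v_a=g_a$ and no hubs. Lemma~\ref{lem:tree} gives $\Psi\le3/2+o(1)\le2$. By~\eqref{eq:Psi}, an admissible mechanism has expected surplus at most $2H$. By~\eqref{eq:B}, the expected first-best surplus is at least $(H/4)^k$.

\textit{(ii)} Let $q$ be a power of two with $H^{k-1}\le q<2H^{k-1}$. The projective plane of order $q$ has $m=q^2+q+1$ points and $m$ lines. Each line has $d=q+1$ points, each point is on $d$ lines, and any two lines meet. Make each point a hub. Give each line $N$ trees of height $k-1$ and root scale $1/N$, and count their roots as a crowd. For every hub $o$ on the line and every root-to-leaf path in these trees, create a link consisting of $o$ and the path. These are the only links, and each has $k$ areas.

A hub may use links of only one line, which it then \textit{serves}. A tree area must make the same choice on all its used links. Let $\chi^o$ be the part of $\chi$ involving hub $o$, viewed as an allocation in the trees. For a tree area $a$ of line $\ell$, let $\bar g_a(i,\chi)=\frac1d\sum_{o\in\ell}g_a(i,\chi^o)$. Call $a$ \textit{complete} if it uses links with all $d$ hubs of $\ell$, and define
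\[
v_a(i,\chi)=\begin{cases}\min\{0,\bar g_a(i,\chi)\},&\text{if $a$ is complete and its choice is not }i,\\ \bar g_a(i,\chi),&\text{otherwise.}\end{cases}
\]
These valuations satisfy Definition~\ref{def:xos}. If $v_a(i,\chi)<\bar g_a(i,\chi)$, then $\chi$ has value zero and all its restrictions have nonnegative values, so zero weights work. Otherwise, $v_a$ and $\bar g_a$ agree on all restrictions of $\chi$, and the weights of $g_a$ divided by $d$ work.

We bound the virtual surplus at a typical profile. If a line is not served by all its hubs, none of its areas is complete. Lemma~\ref{lem:tree} then applies to each $\chi^o$ separately, and each hub serving this line contributes at most $2/d$. All such lines together contribute at most $2m/d$.

Since any two lines meet, at most one line is served by all its hubs. In this line, a subtree of height $r$ rooted at $a$ has virtual surplus at most $2H^{r-1}s_a2^{\theta_a}$. For $r=1$, this is~\eqref{eq:crude}. For $r>1$ and choice $j\le\theta_a$, induction and typicality give the bound $2s_a2^{\theta_a}+H^{r-1}s_a2^j$, which suffices. Summing over the roots, this line contributes at most $2H^{k-1}\le2m/d$. Hence, $\Psi\le4m/d+o(1)\le5m/d$.

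Let $S_\ell$ consist of the hubs and the tree areas of line $\ell$. Under any admissible mechanism, the total expected utility of $S_\ell$, averaged over all lines, is
\[
\frac dm\,U_{\rm hub}+\frac1m\,U_{\rm tree}\le\frac dm\,\Psi\le5,
\]
where we used~\eqref{eq:Psi} and $d\ge H$. Fix a line whose set $S_\ell$ obtains at most $5$.

On its own, $S_\ell$ can select the canonical allocation for the reports with every one of its hubs. A tree area that reports $i$ then either uses no link or is complete with choice $i$. The resulting value is nonnegative for type $i$ and nonpositive for every other type. Therefore, \eqref{eq:ic} holds for any interim utilities that do not depend on the type. The expected surplus is $B_{k-1}$. By Proposition~\ref{prop:pay}, every nonnegative division of $B_{k-1}$ among the members is attained by an admissible mechanism. Whenever $5\alpha<(H/4)^{k-1}$, every member can thus receive more than $\alpha$ times its previous expected utility.

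Finally, given $\Delta$, take the largest $H$ for which both markets have at most $\Delta$ areas. Then $H$ is at least a positive constant, depending on $k$, times $\ln\Delta$. Both statements follow for a sufficiently small $c_k$.
\end{proof}

For substitutable links, local downward closed constraints, and independent finite types, we have shown that the best stability factor that admissible mechanisms can guarantee is $\Theta(\log^{k-1}\Delta)$ for each fixed $k$, whereas it is at most $k$ under complete information. The loss is governed by the number of neighbors of an area, and not by the size of the interconnected system. We have not optimized the constants. It remains to find such mechanisms efficiently, and to decide whether individual rationality and budget balance can both hold ex post at the same order.

\begin{thebibliography}{99}

\bibitem{karaca} O.~Karaca, S.~Delikaraoglou, M.~Kamgarpour, A market-based approach for enabling inter-area reserve exchange, arXiv preprint, February 2021.

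\bibitem{day} R.~Day, P.~Milgrom, Core-selecting package auctions, Int. J. Game Theory 36 (2008).

\bibitem{goeree} J.~K. Goeree, Y.~Lien, On the impossibility of core-selecting auctions, Theor. Econ. 11 (2016).

\bibitem{ms} R.~B. Myerson, M.~A. Satterthwaite, Efficient mechanisms for bilateral trading, J. Econ. Theory 29 (1983).

\bibitem{deng} Y.~Deng, J.~Mao, B.~Sivan, K.~Wang, Approximately efficient bilateral trade, in: STOC, 2022.

\bibitem{liu} Z.~Liu, Y.~Qin, Z.~Ren, Z.~Wang, Second-best bilateral trade is $1/2$ efficient, arXiv:2606.03849, 2026.

\bibitem{bei} X.~Bei, B.~Li, W.~Wu, S.~Zhou, Second-best gains from trade in matching markets, arXiv:2609.18724, 2026.

\bibitem{bergemann} D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, R.~Xu, Second-best trade is half efficient in multidimensional markets, arXiv:2611.14489, 2026.

\bibitem{rtz} Rubinstein, Tan, Zhou, 2026, as described in \cite[Section 2]{bergemann}.

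\bibitem{wilson} R.~Wilson, Information, efficiency, and the core of an economy, Econometrica 46 (1978).

\bibitem{myerson} R.~B. Myerson, Virtual utility and the core for games with incomplete information, J. Econ. Theory 136 (2007).

\bibitem{fmv} F.~Forges, J.-F. Mertens, R.~Vohra, The ex ante incentive compatible core in the absence of wealth effects, Econometrica 70 (2002).

\bibitem{ksw} Y.~Kamishiro, R.~Serrano, M.~Wooders, Information and small group effectiveness in large quasilinear economies, Working paper, Brown University, 2015.

\bibitem{vazirani} V.~V. Vazirani, The general graph matching game: Approximate core, arXiv:2101.07390, 2021.

\bibitem{feige} U.~Feige, On maximizing welfare when utility functions are subadditive, SIAM J. Comput. 39 (2009).

\bibitem{agv} C.~d'Aspremont, L.-A. G\'erard-Varet, Incentives and incomplete information, J. Public Econ. 11 (1979).

\bibitem{borgers} T.~B\"orgers, P.~Norman, A note on budget balance under interim participation constraints: The case of independent types, Econ. Theory 39 (2009).

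\bibitem{kt} J.~Kleinberg, \'E.~Tardos, Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields, J. ACM 49 (2002).

\bibitem{cdw} Y.~Cai, N.~R. Devanur, S.~M. Weinberg, A duality based unified approach to Bayesian mechanism design, in: STOC, 2016.

\bibitem{last} G.~Last, M.~Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

\bibitem{mailath} G.~J. Mailath, A.~Postlewaite, Asymmetric information bargaining problems with many agents, Rev. Econ. Stud. 57 (1990).

\bibitem{bachrach} Y.~Bachrach, E.~Elkind, R.~Meir, D.~Pasechnik, M.~Zuckerman, J.~Rothe, J.~S. Rosenschein, The cost of stability in coalitional games, arXiv:0907.4385, 2009.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:pay}}\label{app:pay}

By independence, the right side of~\eqref{eq:ic} is the expected utility of type $t$ when it reports $s$. The slack in~\eqref{eq:bb} is the expected total payment. This proves the first claim.

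For the converse, add a common nonnegative constant to all $U_a(t)$ so that~\eqref{eq:bb} is tight. This preserves~\eqref{eq:ic}. Let $P_a(t)=\EE\,v_a(t,x(t,\theta_{-a}))-U_a(t)$, so that $\sum_a\EE P_a=0$, and define
\[
p_a(\theta)=P_a(\theta_a)-\frac1{|A|-1}\sum_{b\ne a}\big(P_b(\theta_b)-\EE P_b\big).
\]
These payments sum to zero at every profile, and the expected payment for the report $t$ is $P_a(t)$. Hence, the interim utilities are $U$, and the mechanism is admissible.\hfill$\square$

Alternatively, one can charge $v_a(\theta_a,\chi)-U_a(\theta_a)$ at the realized allocation $\chi$. The interim utilities are unchanged. Theorem~\ref{thm:main} therefore also holds with ex post individual rationality, if the budget is balanced only in expectation.

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Take optimal nonnegative multipliers $\lambda_a(t,s)$ for~\eqref{eq:ic}, $\mu$ for~\eqref{eq:bb}, and $\tilde y_T$ for the coalition constraints in~\eqref{eq:lp}. By strong duality, the supremum of the Lagrangian over $\eta\in\R$, $U\ge0$, and $x$ equals $\eta^*$. Since it is finite, the coefficient of $\eta$ vanishes and that of each $U_a(t)$ is nonpositive:
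\[
\sum_T\tilde y_T\bar V(T)=1,\qquad\sum_{s\ne t}\big(\lambda_a(t,s)-\lambda_a(s,t)\big)\le f_a(t)\Big(\mu-\sum_{T:\,t\in T_a}\tilde y_T\Big).
\]
The first relation provides $T$ and $a$ with $\tilde y_T>0$ and $T_a\ne\emptyset$. Summing the second over $t$ then shows that $\mu>0$. Set $y_T=\tilde y_T/\mu$, and let $L_a$ be the generator with entries $L_a(s,t)=\lambda_a(t,s)/(\mu f_a(s))$ for $s\ne t$. The two relations become $Y=1/\mu$ and~\eqref{eq:flow}. The supremum over $U$ is attained at zero. The remaining terms of the Lagrangian are $\mu\,\EE\sum_a\varphi_a(\theta_a,x(\theta))$, whose maximum over $x$ is $\mu M=M/Y$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:complete}}\label{app:complete}

With single types, coalitions are sets of areas. Lemma~\ref{lem:dual} has $L_a=0$, $M=V(A,\theta)$, and $\sum_{S\ni a}y_S\le1$. Give each $S$ with $y_S>0$ an independent exponential time of rate $y_S$, and let each area join the earliest set containing it. Set $\chi_e=\chi_e^S(\theta)$ if all areas of $e$ join $S$, and $\chi_e=0$ if there is no such set. For $e\subseteq S$, all areas of $e$ join $S$ with probability $y_S/\sum_{S':\,S'\cap e\ne\emptyset}y_{S'}\ge y_S/k$. The allocation is feasible, and by~\eqref{eq:w} its expected surplus is at least $Y/k$. Thus, $\eta^*=M/Y\ge1/k$.\hfill$\square$

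\end{document}
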